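\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Memorization in Generative Diffusion Models\\ Fails Only on a Set of Finite Gaussian Surface Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

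\begin{document}
\maketitle

\begin{abstract}
A diffusion model that learns the empirical score exactly returns its training data. Baptista, Dasgupta, Kovachki, Oberai and Stuart proved that a trajectory of the reverse ODE either converges to a data point, at the rate $\sigma(t)$ of the noise, or accumulates only on Voronoi boundaries. The initial conditions of the second kind are known to form a null set. We determine the size and structure of this set for every finite data set, with no general position assumption. It is a finite union of real-analytic manifolds, its Gaussian surface area $A$ is finite and positive, and a Gaussian initial condition falls within distance $\delta$ of it with probability $2A\delta+o(\delta)$. We also show that the rate $\sigma(t)$ holds for every trajectory, and we determine the best constant in this rate for memorizing trajectories, up to a factor independent of the initial condition. Finally, $A$ can be exponentially large in the number $N$ of data points, already in dimension three, although the probability above is at most of order $N\delta$, up to logarithms, uniformly over bounded data sets in a fixed dimension.
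\end{abstract}

\section{Introduction}

\subsection{Context}

A score-based diffusion model turns a Gaussian vector, the \emph{seed}, into a sample by reversing a noising process \cite{song}. If the score is fitted to a finite training set without regularization, the minimizer is the score of a Gaussian mixture and the sampler gives back training points. Baptista et al.\ \cite[Theorem 4.3]{bdkos} made this precise for the deterministic sampler. A trajectory that has a limit point inside a Voronoi cell of the data converges to the data point of that cell, with error $O(\sigma(t))$, where $\sigma(t)$ is the noise level. Any other trajectory accumulates on the cell boundaries, and we call its seed \emph{exceptional}. They conjectured that exceptional seeds have probability zero, and this is now known to be true.

Probability zero is a weak form of smallness. A closed null set may be fractal, and it may pass extremely close to most seeds. This matters because the output of the sampler can jump across the exceptional set, and because the constant in the $O(\sigma(t))$ estimate degenerates near it. A quantitative theory of memorization must therefore say how large the exceptional set is and how fast the constant degenerates. This paper answers both questions.

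\subsection{Contributions and Overview}

Our results hold for the variance exploding and variance preserving processes and for arbitrary distinct data points.
\begin{enumerate}
\item[(i)] The exceptional set is a finite union of real-analytic manifolds and has finite Gaussian surface area $A>0$. Its $\delta$-neighborhood has probability $2A\delta+o(\delta)$.
\item[(ii)] Every trajectory, exceptional or not, converges at the rate $\sigma(t)$. For a memorizing seed $x_T$ at distance $\delta\le1$ from the exceptional set, one plus the best constant in this rate is comparable to $1+|x_T|+\sqrt{\log(1/\delta)}$.
\item[(iii)] Uniformly over sets of $N$ points in a fixed ball of $\R^d$, the probability in (i) is $O(N\delta\log^{(d-1)/2}(1/\delta))$. For $d\ge3$ there are such sets with $A\gtrsim 2^{N/3}/N$.
\end{enumerate}

After a review of earlier work, Section~\ref{sec:model} recalls the model. The results are stated in Subsection~\ref{ssec:main} and discussed in Subsection~\ref{ssec:disc}. Subsection~\ref{ssec:fixed} establishes (i) and (ii), and Subsection~\ref{ssec:dep} establishes (iii). Section~\ref{sec:future} lists open questions. All supporting lemmas are proved in Appendix~\ref{app}.

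\subsection{Literature Review}

Concurrently with \cite{bdkos}, Wan et al.\ \cite{wan} proved almost everywhere terminal convergence of flow matching for a class of measures that includes the discrete ones. Liu and Zuazua \cite{lz1} obtained convergence to the support from almost every initial condition, for compactly supported data. Either result settles the conjecture of \cite{bdkos}. For stochastic samplers, see \cite{pid,liao}.

The closest work to ours is \cite[Theorem 2.5]{lz2}. There Liu and Zuazua show, also for guided scores, that every trajectory converges. For a single empirical score the limit is a critical point of the distance to the data. They obtain an expansion to order $\sigma(t)$ when the limit lies inside a Voronoi cell, with constants depending on the seed. Their theorem gives no rate for limits on the cell boundaries. Biccari et al.\ \cite{bhlz} carry these results over to flow matching and estimate trajectories restarted at a late time. Pierret et al.\ \cite{phhd} study the basins of the data points. They prove that the basins are open and simply connected, address whether they are topological balls, and show that their boundaries can be curved. We know of no earlier result on the analyticity or the surface area of these boundaries.

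Several ingredients of our proofs are borrowed. Convergence to a critical point, through an entropy estimate and the finiteness of the critical set, is due to \cite{lz2}; we repeat the short argument because we need an exact monotonicity formula. These critical points are classical in computational geometry \cite{gj}. Lemma~\ref{l:capture} is a version of the absorption results in \cite{bdkos,wan,phhd}. Lipschitz bounds from the sign of a Hessian along the heat flow go back to \cite{km}; see also \cite{ms}. Our construction of trajectories by flowing backward from the terminal time extends the construction of cell centers in \cite{phhd}. We also use Hoffman's error bound \cite{hoffman}, the Lyapunov--Perron method, a cone argument of Wa\.zewski type, and a covering technique of Douady and Oesterl\'e \cite{do}. The main new ingredients are the lower bound on the posterior covariance in Lemma~\ref{l:trap} and the folding construction of Subsection~\ref{ssec:dep}.

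\section{Generative Modeling with the Empirical Score}\label{sec:model}

\subsection{Forward Process}

Noise is added to the data by the equation $\dd x=-\frac12\beta(t)x\,\dd t+\sqrt{g(t)}\,\dd W$ on $[0,T]$. Given $x(0)$, the law of $x(t)$ is $\mathcal N(m(t)x(0),\sigma^2(t)I_d)$, where
\[
m(t)=\exp\Bigl(-\frac12\int_0^t\beta(s)\,\dd s\Bigr),\qquad
\sigma^2(t)=m^2(t)\int_0^t\frac{g(s)}{m^2(s)}\,\dd s .
\]
In the \emph{variance exploding} case $\beta\equiv0$ and $m\equiv1$. In the \emph{variance preserving} case $\beta\equiv g$ and $m^2+\sigma^2\equiv1$. We call $(\beta,g,T)$ the \emph{schedule}.

\subsection{Reverse Process}

Let $\cA=\{a_1,\dots,a_N\}\subset\R^d$ be the training set. The empirical score matching loss is minimized by \cite[Theorem 3.2]{bdkos}
\[
\mathsf s^N(x,t)=-\frac1{\sigma^2(t)}\sum_{n=1}^N w_n\,\bigl(x-m(t)a_n\bigr),\qquad
w_n\propto\exp\Bigl(-\frac{|x-m(t)a_n|^2}{2\sigma^2(t)}\Bigr),\qquad \sum_{n=1}^N w_n=1 .
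\]
Samples are generated by solving the reverse ODE
\begin{equation}\label{eq:ode}
\frac{\dd x}{\dd t}=-\frac12\beta(t)x-\frac{g(t)}2\,\mathsf s^N(x,t),\qquad x(T)=x_T,
\end{equation}
from $t=T$ down to $t=0^+$. It has a unique solution on $(0,T]$ for every $x_T$. A random seed is drawn from the density $\mathfrak g_T$ of $\mathcal N(0,\sigma^2(T)I_d)$ in the variance exploding case, and of $\mathcal N(0,I_d)$ in the variance preserving case.

\section{Quantitative Theory of Memorization}

We work throughout under the hypotheses of \cite[Theorem 4.3]{bdkos}, leaving out the trivial case $N=1$.

\begin{assumption}\label{a:data}
The points $a_1,\dots,a_N$ are distinct and $N\ge2$.
\end{assumption}

\begin{assumption}\label{a:sched}
The function $g$ is continuous and nonnegative, $\beta\equiv0$ or $\beta\equiv g$, and $\sigma^2$ is strictly increasing.
\end{assumption}

Let $D_-$ and $D$ be the smallest and largest distances between two data points, and let $|a|_\infty=\max_n|a_n|$. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $d$, the data and the schedule. They may change from line to line.

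\subsection{Set-Up and Main Theorems}\label{ssec:main}

For $c\in\R^d$ let $I(c)=\{n:|c-a_n|=\dist(c,\cA)\}$. We call $c$ \emph{critical} if $c\in\conv\{a_n:n\in I(c)\}$, and write $\cC$ for the set of critical points. Data points are critical, and all other critical points lie on Voronoi boundaries. The set $\cC$ is finite. Indeed, if two critical points have the same index set $I$, their difference is both parallel and orthogonal to the affine hull of $\{a_n\}_{n\in I}$, so it vanishes. To each $c\in\cC$ we attach the polyhedral cone
\[
\cK_c=\{\zeta\in\R^d:\ \zeta\cdot(a_n-c)\le0\ \text{ for all }n\in I(c)\}.
\]
Thus $\cK_c=\R^d$ when $c$ is a data point.

The \emph{exceptional set} $\cE$ consists of the seeds for which $x(t)$ does not converge to a data point as $t\to0^+$. With $\cH^{d-1}$ denoting Hausdorff measure, its \emph{Gaussian surface area} is
\[
A=\int_{\cE}\mathfrak g_T\,\dd\cH^{d-1}.
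\]
For $x_T\notin\cE$, the best constant in the memorization rate is
\[
K(x_T)=\sup_{0<t\le T}\frac{|x(t)-x(0^+)|}{\sigma(t)} .
\]

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:data} and \ref{a:sched} hold.
\begin{enumerate}
\item[(i)] For every $x_T\in\R^d$ there are $c\in\cC$ and $\zeta\in\cK_c$ such that the solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:exp}
x(t)=c+\sigma(t)\zeta+O\bigl(\sigma^2(t)\log(1/\sigma(t))\bigr),\qquad t\to0^+ .
\end{equation}
Every pair $(c,\zeta)$ with $c\in\cC$ and $\zeta\in\cK_c$ arises from exactly one seed.

\item[(ii)] The set $\cE$ is closed. It is a finite disjoint union of embedded real-analytic submanifolds of dimension at most $d-1$, one for each face of each cone $\cK_c$ with $c\in\cC\setminus\cA$. Moreover $0<A<\infty$ and, for $x_T\sim\mathfrak g_T$,
\begin{equation}\label{eq:tube}
\mathbb P\bigl(\dist(x_T,\cE)\le\delta\bigr)=2A\delta+o(\delta),\qquad\delta\to0^+ .
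\end{equation}

\item[(iii)] For every $x_T\notin\cE$,
\[
C^{-1}\le\frac{1+K(x_T)}{1+|x_T|+\sqrt{\log_+\bigl(1/\dist(x_T,\cE)\bigr)}}\le C .
\]
\end{enumerate}
\end{theorem}

The second theorem describes how \eqref{eq:tube} depends on the data.

\begin{theorem}\label{t:dep}
Let Assumptions \ref{a:data} and \ref{a:sched} hold.
\begin{enumerate}
\item[(i)] There is $C_0$, depending only on $d$ and the schedule, such that for all $\delta\in(0,\frac12]$
\[
\mathbb P\bigl(\dist(x_T,\cE)\le\delta\bigr)\le C_0\,N\,\delta\,\Bigl(|a|_\infty+\sqrt{\log(1/\delta)}\Bigr)^{d-1}.
\]
\item[(ii)] There is $c_0>0$, depending only on the schedule, such that for all $d\ge3$ and $N\ge4$ some set of $N$ points in the unit ball of $\R^d$ has $A\ge c_0\,2^{N/3}/N$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of Main Theorems}\label{ssec:disc}

Theorem~\ref{t:main}(i) contains \cite[Theorem 4.3]{bdkos}, and it removes the condition on the limit point from the rate obtained there and in \cite{lz2}. Parts (ii) and (iii) give a stable form of memorization. Outside an event of probability $O(\delta)$, all seeds within distance $\delta$ of $x_T$ lead to one data point $c$, and all of them satisfy $|x(t)-c|\le C\sqrt{\log(1/\delta)}\,\sigma(t)$ for every $t\in(0,T]$.

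The Voronoi boundaries lie in $\binom N2$ hyperplanes, so their Gaussian area is $O(N^2)$. By Theorem~\ref{t:dep}(ii), the set of seeds attracted to them can be far larger. Together with \eqref{eq:tube}, this also shows that for $d\ge3$ the logarithmic factor in Theorem~\ref{t:dep}(i) cannot be replaced by any polynomial in $N$.

The next example shows that $\cK_c$ need not be a subspace and that the remainder in \eqref{eq:exp} is sharp.

\begin{example}\label{ex}
Take the variance exploding process and $\cA=\{(1,0),(-1,0),(0,1)\}$. The origin is critical, and $\cK_0=\{0\}\times(-\infty,0]$. By uniqueness and symmetry, the trajectory with $(c,\zeta)=(0,0)$ lies on the vertical axis. Write it as $x=(0,p(\lambda)/\lambda)$ with $\lambda=1/\sigma$. Equation \eqref{eq:z} below reads $p'=e^{\lambda p}/(2+e^{\lambda p})$, so $p$ increases to $0$ and
\[
-p(\lambda)\ge\int_\lambda^{2\lambda}p'\ge\frac\lambda3\,e^{2\lambda p(\lambda)} .
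\]
This forces $-\lambda p(\lambda)\ge\frac12\log\lambda$ for large $\lambda$. Hence $|x(t)|\ge\frac12\sigma^2(t)\log(1/\sigma(t))$ for small $t$.
\end{example}

\subsection{Analysis: Fixed Data Set}\label{ssec:fixed}

One change of variables covers both processes. Put
\[
\lambda=m(t)/\sigma(t),\qquad z=x/\sigma(t),\qquad y=z/\lambda .
\]
As $t$ decreases from $T$ to $0$, $\lambda$ increases from $\lambda_0=m(T)/\sigma(T)$ to $\infty$. Since $\dd\sigma^2/\dd t=g-\beta\sigma^2$, we have $\dd\lambda/\dd t=-\lambda g/(2\sigma^2)$, and \eqref{eq:ode} becomes
\begin{equation}\label{eq:z}
z'=\mu(z,\lambda):=\sum_{n=1}^Nw_na_n,\qquad w_n\propto e^{-|z-\lambda a_n|^2/2},\qquad z(\lambda_0)=z_0:=x_T/\sigma(T).
\end{equation}
A prime on a function denotes $\dd/\dd\lambda$. Note that $y'=(\mu-y)/\lambda$. The field $\mu$ is bounded and real-analytic. Solutions therefore exist for all $\lambda\ge0$, and the flow maps $\Phi_{\lambda_1\to\lambda_2}$ are real-analytic diffeomorphisms of $\R^d$. We shall use
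\[
\Sigma=\sum_nw_n(a_n-\mu)(a_n-\mu)^\top,\qquad
\Theta=\tr\Sigma-\|\Sigma\|,\qquad
F=-\log\Bigl(\frac1N\sum_ne^{-|z-\lambda a_n|^2/2}\Bigr),
\]
where $\|\cdot\|$ is the operator norm.

Let $E=\cE/\sigma(T)$, and let $\gamma$ denote both the law and the density of $z_0$. It is a centered isotropic Gaussian with variance at least one. We have $x-c=\sigma\,(z-\lambda c)+(m-1)c$ and $|m-1|\le\min(\sigma,\sigma^2)$. It therefore suffices to prove both theorems with $z_0,E,\gamma$ in place of $x_T,\cE,\mathfrak g_T$, with \eqref{eq:exp} replaced by
\begin{equation}\label{eq:expz}
z(\lambda)=\lambda c+\zeta+O(\lambda^{-1}\log\lambda),\qquad\lambda\to\infty,
\end{equation}
and with $K$ replaced by $\widetilde K=\sup_{\lambda\ge\lambda_0}|z(\lambda)-\lambda c|$.

Near a critical point $c$ we write $r=\dist(c,\cA)$, $v_n=a_n-c$ and $h=z-\lambda c$, so that
\begin{equation}\label{eq:w}
w_n\propto\exp\bigl(\lambda\,h\cdot v_n-\tfrac12\lambda^2(|v_n|^2-r^2)\bigr).
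\end{equation}
Fix $\rho_0\in(0,1]$ and $\kappa_0>0$ such that the closed balls of radius $\rho_0$ about the critical points are disjoint and, for every $c\in\cC$,
\begin{equation}\label{eq:far}
w_n\le e^{-\kappa_0\lambda^2}\qquad\text{whenever }|y-c|\le\rho_0\text{ and }n\notin I(c).
\end{equation}
Let $I_0(c)\subset I(c)$ index the points in the smallest face of $\conv\{a_n:n\in I(c)\}$ that contains $c$, and let $U_c=\operatorname{span}\{v_n:n\in I_0(c)\}$. Then $0$ is interior to $\conv\{v_n:n\in I_0(c)\}$ within $U_c$. Hence the function
\[
\varphi_c(\eta)=\log\sum_{n\in I_0(c)}e^{\eta\cdot v_n},\qquad\eta\in U_c,
\]
is strictly convex and satisfies $\varphi_c(\eta)\ge\kappa|\eta|$. Let $\eta_c$ be its minimizer. Put $w^c_n=e^{\eta_c\cdot v_n-\varphi_c(\eta_c)}$ for $n\in I_0(c)$, and $w_n^c=0$ otherwise. Then $\sum_nw_n^cv_n=0$, which implies $\cK_c\subset U_c^\perp$. If $c\notin\cA$, then $I_0(c)$ has at least two elements and $\cK_c$ lies in a hyperplane.

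Finally, let $\eps_0=D_-/(4D)$. We say that a solution is \emph{captured by $a_n$} at time $\lambda$ if $w_n\ge1-\eps_0$ at that time.

\begin{remark}
The idea behind Theorem~\ref{t:main}(ii) is as follows. The backward flow of \eqref{eq:z} does not increase distances, so the part of $E$ with $|\zeta|\le L$ has area $O(L^{d-1})$. The difficulty is that seeds with arbitrarily large $|\zeta|$ may crowd into a bounded region. We show that along their trajectories a third data point keeps a weight of order at least $\lambda^{-2}\log\lambda$ at most times. The backward flow then contracts two directions, and so at least one direction within $E$, by a factor $\exp(-\kappa\log^2|\zeta|)$. This beats every power of $|\zeta|$.
\end{remark}

We first derive the theorem from a sequence of lemmas, which are stated directly after the proof.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Part (i)} is Lemma~\ref{l:coord}. That lemma also provides injective $1$-Lipschitz maps $\Psi_c^\lambda:\cK_c\to\R^d$, sending $\zeta$ to the position at time $\lambda$ of the solution with coordinates $(c,\zeta)$. Write $\Psi_c=\Psi_c^{\lambda_0}$.

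\medskip\noindent\emph{Part (ii).} The set $E=\bigcup_{c\in\cC\setminus\cA}\Psi_c(\cK_c)$ is closed by Lemma~\ref{l:capture}, and Lemma~\ref{l:analytic} decomposes it into manifolds. The midpoint of a closest pair of data points has exactly that pair as its nearest points. Its cone is a hyperplane, so $A>0$. If $d=1$, then $E$ is finite and the remaining claims are clear.

Let $d\ge2$ and $M=3d+10$. Write $Z^\delta$ for the closed $\delta$-neighborhood of a set $Z$. For $j$ so large that Lemma~\ref{l:cover} applies with $\ell=2^j$, put
\[
\ell_j=2^j,\qquad\eps_j=\ell_j^{-M},\qquad E_j=\{z_0\in E:|\zeta|>\ell_j^3\},\qquad Y_j=E_j\setminus E_{j+1}.
\]

We first estimate the shells $Y_j$. For any $s\in(0,1]$, the Lipschitz property of $\Psi_c^\lambda$ lets us split $Y_j$ into at most $C(\ell_j^3/s)^{d-1}$ pieces whose images have diameter at most $s$ at all times. Let $\delta\le\ell_j^{-2M-9}$. On $Y_j\cap\{|z_0|>\ell_j\}$ we take $s=\delta$, and note that $\gamma\le Ce^{-\kappa\ell_j^2}$ within distance one of these pieces. On $Y_j\cap\{|z_0|\le\ell_j\}$ we take $s=\delta/\eps_j$ and apply Lemma~\ref{l:cover}, with $i=1$, to each piece. This gives at most
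\[
C(\ell_j^3\eps_j/\delta)^{d-1}\eps_j^{2-d}=C\ell_j^{3(d-1)-M}\delta^{1-d}
\]
pieces. They have diameter at most $\delta$ at time $\ell_j$, hence also at time $\lambda_0$. Consequently
\begin{equation}\label{eq:shell}
\gamma(Y_j^\delta)\le C2^{-j}\delta\quad\text{for }\delta\le\ell_j^{-2M-9},\qquad\qquad
\int_{Y_j}\gamma\,\dd\cH^{d-1}\le C2^{-j}.
\end{equation}
The second bound follows from the same covers by letting $\delta\to0$.

Next we estimate the shells that are too far out for \eqref{eq:shell}. Given a small $\delta$, let $J$ be the largest integer with $\delta\le\ell_J^{-3M-9}$. At time $\ell_J^3$ the image of $E_J\cap\{|z_0|\le\ell_J\}$ lies in a ball of radius $C\ell_J^3$. Cut this ball into sets of diameter at most $s=\delta/\eps_J^2$, and apply Lemma~\ref{l:cover} with $i=2$ and then with $i=1$. We obtain at most
\[
C(\ell_J^3\eps_J^2/\delta)^d\,\eps_J^{2(2-d)}=C\ell_J^{3d-4M}\delta^{-d}
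\]
pieces of diameter at most $\delta$ at time $\lambda_0$. Since $\delta>(2\ell_J)^{-3M-9}$, their $\delta$-neighborhoods have total volume at most $C\ell_J^{3d+9-M}\delta=C2^{-J}\delta$. The $\delta$-neighborhood of the rest of $E_J$ has Gaussian measure at most $Ce^{-\kappa\ell_J^2}\le C2^{-J}\delta$. Adding \eqref{eq:shell} for $k\le j<J$, and summing the area bounds over all $j\ge k$, we find
\begin{equation}\label{eq:tail}
\limsup_{\delta\to0}\frac{\gamma(E_k^\delta)}{\delta}\le C2^{-k},\qquad\int_{E_k}\gamma\,\dd\cH^{d-1}\le C2^{-k}.
\end{equation}

The remaining set $Z=E\setminus E_k$ is a Lipschitz image of a compact subset of $\R^{d-1}$. It has finite area, so $A<\infty$. For every set of this kind, $\operatorname{vol}(Z^\delta)/(2\delta)\to\cH^{d-1}(Z)$ by \cite[Theorem 3.2.39]{federer}. Applying this also to compact subsets of $Z$ gives $\liminf\operatorname{vol}(Z^\delta\cap O)/(2\delta)\ge\cH^{d-1}(Z\cap O)$ for each open set $O$. By the portmanteau theorem, $\gamma(Z^\delta)/(2\delta)\to\int_Z\gamma\,\dd\cH^{d-1}$. Since $Z^\delta\subset E^\delta\subset Z^\delta\cup E_k^\delta$, letting $k\to\infty$ in \eqref{eq:tail} proves \eqref{eq:tube}.

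\medskip\noindent\emph{Part (iii).} Suppose $y\to a_n$, and let $\delta=\dist(z_0,E)$. By Lemma~\ref{l:energy}, $F$ increases to a limit $F_\infty$ and $|y'|\le\sqrt{2F_\infty}/\lambda^2$. Integrating from $\lambda$ to $\infty$ gives $\widetilde K\le\sqrt{2F_\infty}$. Let $\Lambda\ge\lambda_0$ be the first time at which the solution is captured. Lemmas~\ref{l:energy} and~\ref{l:capture} give
\[
F_\infty\le F(z(\Lambda),\Lambda)+C\le C(1+|z_0|+\Lambda)^2 .
\]
By Lemma~\ref{l:late}, either $\Lambda\le C(1+|z_0|)$ or $\kappa\Lambda^2\le\log(1/\delta)$. This proves the upper bound.

For the lower bound, note first that $|z_0|\le\widetilde K+\lambda_0|a|_\infty$. By \eqref{eq:w} with $c=a_n$, we have $w_j/w_n\le\exp(\lambda|h|D-\lambda^2D_-^2/2)$ for $j\ne n$. So at time $\lambda_1=C(1+\widetilde K)$ every point within distance one of $z(\lambda_1)$ is captured. Lemma~\ref{l:flow}(a) then yields $\delta\ge\exp(-D^2\lambda_1^2/2)$, as required.
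\end{proof}

\paragraph{Basic Properties of the Flow.}
The first two lemmas rest on the identity $D_z\mu=\lambda\Sigma$ and on the behavior of $F$ along solutions.

\begin{lemma}\label{l:flow}
(a) For $0\le\lambda_1\le\lambda_2$, the map $\Phi_{\lambda_2\to\lambda_1}$ is $1$-Lipschitz, its derivative is $D^3\lambda_2^3$-Lipschitz, and its inverse is $\exp(D^2\lambda_2^2/2)$-Lipschitz.

(b) Let $\hat z\in C^1([\lambda_1,\infty);\R^d)$ have integrable defect $|\hat z'-\mu(\hat z,\cdot)|$. Then some solution of $z'=\mu(z,\lambda)$ satisfies $|z(\lambda)-\hat z(\lambda)|\le\int_\lambda^\infty|\hat z'-\mu(\hat z,\cdot)|$ for all $\lambda\ge\lambda_1$.
\end{lemma}

\begin{lemma}\label{l:energy}
We have $0\le2F-\lambda^2\dist(y,\cA)^2\le2\log N$ and $\lambda^2|y-\mu|^2\le2F$. Along solutions,
\[
F'=\lambda\tr\Sigma,\qquad(F/\lambda^2)'\le-|y-\mu|^2/\lambda .
\]
In particular,
\begin{equation}\label{eq:action}
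\int_\ell^\infty|y-\mu|^2\,\frac{\dd\lambda}\lambda\le C\qquad\text{whenever }\ell\ge\max(|z_0|,\lambda_0).
\end{equation}
\end{lemma}

The next two lemmas describe the weights after capture and at points where $y$ moves slowly.

\begin{lemma}\label{l:capture}
A solution satisfies $y\to a_n$ if and only if it is captured by $a_n$ at some time $\Lambda\ge\lambda_0$. In that case $\int_\Lambda^\infty\lambda\tr\Sigma\,\dd\lambda\le C$. The seeds with $y\to a_n$ form an open set.
\end{lemma}

\begin{lemma}\label{l:slow}
Suppose that $\lambda_k\to\infty$ and $y_k-\mu(\lambda_ky_k,\lambda_k)\to0$. Then, along a subsequence, $y_k$ converges to some $c\in\cC$ and the weights at $(\lambda_ky_k,\lambda_k)$ converge to $w^c$.
\end{lemma}

\paragraph{Classification of the Trajectories.}
The pair $(c,\zeta)$ serves as a system of coordinates on the space of solutions.

\begin{lemma}\label{l:coord}
Every solution satisfies \eqref{eq:expz} for some $c\in\cC$ and $\zeta\in\cK_c$. Each such pair belongs to exactly one solution, denoted by $\lambda\mapsto\Psi_c^\lambda(\zeta)$. For all $\lambda\ge0$, the map $\Psi_c^\lambda$ is injective and $1$-Lipschitz.
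\end{lemma}

\begin{lemma}\label{l:analytic}
The restriction of $\Psi_c$ to the relative interior of any face of $\cK_c$, including $\cK_c$ itself, is a real-analytic embedding.
\end{lemma}

\paragraph{Contraction Within the Exceptional Set.}
The quantity $\Theta$ is the sum of all eigenvalues of $\Sigma$ except the largest. The following lower bound on it is the key to finite area.

\begin{lemma}\label{l:trap}
There are $\rho_*,\kappa_*,\lambda_*>0$ with the following property. Let $z_0\in E$ have coordinates $(c,\zeta)$. Then $\Theta\ge\kappa_*\lambda^{-2}\log\lambda$ at every time $\lambda\in[\lambda_*,|\zeta|)$ at which $|y-\mu|\le\rho_*$.
\end{lemma}

\begin{lemma}\label{l:cover}
Let $d\ge2$ and $M\ge1$. The following holds for all sufficiently large $\ell\ge\lambda_0$, with $\eps=\ell^{-M}$ and $i\in\{1,2\}$. Suppose that $Z\subset\{z_0\in E:|z_0|\le\ell,\ |\zeta|>\ell^3\}$ and that the image of $Z$ at time $\ell^{i+1}$ has diameter at most $s$, where $0<s\le\eps\ell^{-9}$. Then $Z$ splits into at most $C\eps^{2-d}$ pieces whose images at time $\ell^i$ have diameter at most $\eps s$.
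\end{lemma}

\paragraph{Late Capture.}
A solution can avoid capture for a long time only if its seed is large or is very close to $E$.

\begin{lemma}\label{l:late}
There are $C,\kappa>0$ such that the following holds. If $\Lambda\ge C(1+|z_0|)$ and the solution is not captured at any time in $[\lambda_0,\Lambda)$, then $\dist(z_0,E)\le e^{-\kappa\Lambda^2}$.
\end{lemma}

\subsection{Analysis: Dependence on the Data Set}\label{ssec:dep}

The uniform bound comes from approximating $E$ by Lipschitz images of $N$ spheres.

\begin{proof}[Proof of Theorem~\ref{t:dep}(i)]
In this proof constants depend only on $d$ and the schedule. After the rescaling by $\sigma(T)$ we may still assume $\delta\le\frac12$, since the claim is trivial for $\delta$ bounded below.

The function $q_\lambda=(2\pi)^{-d/2}e^{-F(\cdot,\lambda)}$ is the density of $\lambda a_n+G$, with $n$ uniform and $G$ an independent standard normal vector. By Liouville's formula and $F'=\lambda\tr\Sigma$, the flow carries $q_{\lambda_0}$ to $q_\lambda$. Hence
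\[
\int\exp\bigl(\tfrac14\dist(z(\lambda),\lambda\cA)^2\bigr)\,q_{\lambda_0}(z_0)\,\dd z_0\le\mathbb E\,e^{|G|^2/4}=2^{d/2}.
\]
As $\lambda\to\infty$, the distance in the integrand tends to $|\zeta|$ off $E$ and to $\infty$ on $E$. Let $\Omega_L=\bigcup_n\Psi_{a_n}(\{|\zeta|<L\})$. This set is disjoint from $E$, and it is open by Lemma~\ref{l:analytic}. By Fatou's lemma, its complement has $q_{\lambda_0}$-mass at most $2^{d/2}e^{-L^2/4}$.

Let $R\ge1$, and consider a ball of radius $\delta$ centered at a point of $E\cap B(0,R+1)$. Its $q_{\lambda_0}$-mass is at least $\kappa\delta^d\exp(-\frac12(R+2+\lambda_0|a|_\infty)^2)$. It therefore meets $\Omega_L$ when
\[
L=C\bigl(R+|a|_\infty+\sqrt{\log(1/\delta)}\bigr).
\]
Its center is not in $\Omega_L$, so it also meets $\partial\Omega_L\subset\bigcup_n\Psi_{a_n}(\{|\zeta|=L\})$. The maps $\Psi_{a_n}$ are $1$-Lipschitz, so this last set is covered by $CN(L/\delta)^{d-1}$ balls of radius $\delta$. Thus $E^\delta\cap B(0,R)$ has volume at most $CNL^{d-1}\delta$. Multiply by the maximum of $\gamma$ on $\{|z|\ge R-1\}$ and sum over $R=1,2,\dots$.
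\end{proof}

For the lower bound we add data points one at a time, each on a much larger scale than the previous ones. Each new point acts on the seeds roughly as a projection onto a half-space, and three such projections fold a plane onto itself.

We work in $\R^3$, with $H=e_3^\perp$. Call a data set \emph{admissible} if its points nearest to the origin are exactly $\pm re_3$, for some $r>0$. Then $0\in\cC$ and $\cK_0=H$. Let $\cF_n$ be the closure, under locally uniform convergence, of the maps $\Psi_0^0:H\to\R^3$ that come from admissible sets of $n$ points. For $\{\pm e_3\}$ the field $\mu$ vanishes on $H$, so $\cF_2$ contains the inclusion of $H$ in $\R^3$. Let $\mathsf N$ be the standard normal distribution function. For a unit vector $\omega$ define
\begin{gather*}
f_n(s)=\mathsf N^{-1}\Bigl(\frac{1+n\mathsf N(s)}{n+1}\Bigr),\qquad
P_{n,\omega}(z)=z+\bigl(f_n(z\cdot\omega)-z\cdot\omega\bigr)\omega,\\
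\pi_\omega(z)=z-\min(z\cdot\omega,0)\,\omega .
\end{gather*}
We have $f_n(s)\to b_n:=\mathsf N^{-1}(1/(n+1))$ as $s\to-\infty$, and $f_n(s)-s\to0$ as $s\to\infty$. Hence $P_{n,\omega}$ differs from the $1$-Lipschitz map $\pi_\omega$ by a bounded function.

\begin{proof}[Proof of Theorem~\ref{t:dep}(ii)]
For data in $\R^3\times\{0\}$, the last $d-3$ coordinates of $z$ are constant and do not affect the weights. The exceptional set is then a product with $\R^{d-3}$ and $A$ is unchanged, so we may take $d=3$.

Let $k=\lfloor(N-4)/3\rfloor$, and take $\Pi,S,S_1,\dots,S_{2^k}$ from Lemma~\ref{l:fold}. Since $\pi_{e_3}$ is the identity on $H$, we may regard $\Pi|_H$ as a composition of exactly $N-4$ maps $\pi_\omega$. Replace them, in order, by the corresponding maps $P_{n,\omega}$ with $n=2,\dots,N-3$. By Lemma~\ref{l:add} we get $Q\in\cF_{N-2}$, and $|Q-\Pi|\le B$ on $H$ for some finite $B$.

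The map $Q$ has $2^k$ sheets near the far part of the sector $S$. Two more data points will bring these sheets close to the origin. Choose an orthonormal basis $u,\bar u$ of $H$ with $u\in S$. For large $R$ the rectangle
\[
\bigl\{\sqrt2R\xi\,u+\theta\bar u:\ \tfrac12\le\xi\le\tfrac32,\ |\theta|\le B+2\bigr\}
\]
lies in $S$. Let $Z_i$ be its preimage in $S_i$, parametrized by $(\xi,\theta)$. Put $\omega=-(u+e_3)/\sqrt2$, $\tau=(u-e_3)/\sqrt2$ and $b=b_{N-2}\le\mathsf N^{-1}(1/3)<-0.4$. Uniformly on each $Z_i$, as $R\to\infty$,
\[
P_{N-2,\omega}\circ Q=(b+o(1))\,\omega+(R\xi+O(1))\,\tau+\tilde\theta\,\bar u,\qquad|\tilde\theta-\theta|\le B .
\]
Pass to the orthonormal pair $\bar\omega=-(b\omega+R\tau)/\sqrt{R^2+b^2}$, $\bar\tau=(R\omega-b\tau)/\sqrt{R^2+b^2}$. The $\bar\omega$-coordinate of the last display tends to $-\infty$, and its $\bar\tau$-coordinate is $b(1-\xi)+o(1)$. Hence
\begin{equation}\label{eq:sheets}
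P_{N-1,\bar\omega}\circ P_{N-2,\omega}\circ Q=(b_{N-1}+o(1))\,\bar\omega+\bigl(b(1-\xi)+o(1)\bigr)\,\bar\tau+\tilde\theta\,\bar u .
\end{equation}

Fix a large $R$. By Lemma~\ref{l:add} the map \eqref{eq:sheets} is in $\cF_N$. On the compact set $\bigcup_iZ_i$ it is therefore approximated, as closely as we like, by the map $\Psi_0^0$ of an admissible set of $N$ points. Multiplying the data by $\eps$ turns a solution $z(\lambda)$ into $z(\eps\lambda)$. For small $\eps$ the data then lie in the unit ball, and the approximation also holds for $\Psi_0=\Psi_0^{\lambda_0}$.

The $\bar\tau$-coordinate of $\Psi_0$ is now below $-0.1$ on the side $\xi=\frac12$ of $Z_i$ and above $0.1$ on the side $\xi=\frac32$. Its $\bar u$-coordinate is below $-1$ and above $1$ on the sides $\theta=-(B+2)$ and $\theta=B+2$. By the Poincar\'e--Miranda theorem, the projection of $\Psi_0(Z_i)$ to the $(\bar\tau,\bar u)$-plane covers the square $[-0.1,0.1]^2$. The part of $\Psi_0(Z_i)$ over this square has area at least $0.04$. If the errors are small enough, its points satisfy $|z|^2\le b_{N-1}^2+1\le2\log N+1$, because $1/N=\mathsf N(b_{N-1})\le e^{-b_{N-1}^2/2}$. So $\gamma\ge\kappa/N$ there, with $\kappa$ depending only on the schedule. The $2^k$ sets $\Psi_0(Z_i)\subset E$ are disjoint, since $\Psi_0$ is injective. Adding their contributions proves the claim.
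\end{proof}

\paragraph{Remote Data Points and Folding.}
The construction used the following two facts.

\begin{lemma}\label{l:add}
If $\Psi\in\cF_n$ and $|\omega|=1$, then $P_{n,\omega}\circ\Psi\in\cF_{n+1}$.
\end{lemma}

\begin{lemma}\label{l:fold}
For each $k\ge0$ there are a composition $\Pi$ of $3k$ maps $\pi_\omega$, a nonempty open cone $S\subset H$, and disjoint open cones $S_1,\dots,S_{2^k}\subset H$ with the following property. On each $S_i$, the map $\Pi$ agrees with a linear automorphism of $H$ that takes $S_i$ onto $S$.
\end{lemma}

\section{Discussion and Future Work}\label{sec:future}

For the reverse ODE with the empirical score, memorization fails only on finitely many analytic manifolds of finite total Gaussian area. The size of a seed and its distance from these manifolds determine the constant in the memorization rate, up to a factor that depends only on the data and the schedule.

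Several questions remain. Our upper bound on $A$ uses compactness and depends on the positions of the data points. We do not know whether $A$ is bounded in terms of $N$, $d$ and the schedule alone. By Theorem~\ref{t:dep}(ii), such a bound would be at least exponential in $N$ when $d\ge3$. The folding construction needs three dimensions and widely separated scales, so polynomial bounds remain possible in the plane or for random data. Finally, we have treated the exact score and the deterministic sampler. It would be natural to ask whether the exceptional set keeps finite area for learned scores, or for the reverse SDE with a fixed realization of the noise.

\appendix

\section{Proofs of the Supporting Lemmas}\label{app}

\subsection{Basic Properties of the Flow}

We repeatedly use the following fact. If $G(\lambda)$ is symmetric and positive semidefinite, then solutions of $u'=Gu$ have nondecreasing norm. Hence
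\begin{equation}\label{eq:back}
u'=Gu+f\quad\Longrightarrow\quad|u(\lambda_1)|\le|u(\lambda_2)|+\int_{\lambda_1}^{\lambda_2}|f|\,\dd\lambda\qquad(\lambda_1\le\lambda_2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:flow}]
Differentiating the weights gives $D_z\mu=\lambda\Sigma$, with $0\le\Sigma\le D^2I_d$. The second derivative of $\mu$ in $z$ is $\lambda^2$ times the third central moment of the data under $w$, so its norm is at most $\lambda^2D^3$. The variational equation is $u'=\lambda\Sigma u$. The two Lipschitz bounds on the flow follow from \eqref{eq:back} and Gr\"onwall's inequality.

Now take two solutions $z,\tilde z$, and solutions $u,\tilde u$ of their variational equations that equal the same unit vector at $\lambda_2$. Then $(u-\tilde u)'=\lambda\Sigma(u-\tilde u)+\lambda(\Sigma-\tilde\Sigma)\tilde u$. For $\lambda\le\lambda_2$ the last term has norm at most $\lambda^2D^3|z(\lambda_2)-\tilde z(\lambda_2)|$. So \eqref{eq:back} completes the proof of (a).

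For (b), let $\Lambda\ge\max(\lambda,\lambda_1)$. Then
\[
\frac{\dd}{\dd\Lambda}\Phi_{\Lambda\to\lambda}(\hat z(\Lambda))=(D_z\Phi_{\Lambda\to\lambda})\bigl(\hat z'(\Lambda)-\mu(\hat z(\Lambda),\Lambda)\bigr),
\]
and by (a) the norm of this vector is at most the defect. Hence $z(\lambda)=\lim_{\Lambda\to\infty}\Phi_{\Lambda\to\lambda}(\hat z(\Lambda))$ exists and obeys the stated bound. It is a solution because the flow maps are continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:energy}]
The first bound is immediate from the definition of $F$. For each $n$ we have $F=\frac12|z-\lambda a_n|^2+\log(Nw_n)$. Averaging with the weights $w_n$, and using $\sum_nw_n\log(Nw_n)\ge0$, gives
\[
2F\ge\lambda^2|y-\mu|^2+\lambda^2\tr\Sigma .
\]
Also $\nabla_zF=z-\lambda\mu$ and $\partial_\lambda F=-\mu\cdot z+\lambda\sum_nw_n|a_n|^2$. Thus $F'=\lambda\tr\Sigma$ and
\[
(F/\lambda^2)'=(\lambda^2\tr\Sigma-2F)/\lambda^3\le-|y-\mu|^2/\lambda .
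\]
If $\ell\ge\max(|z_0|,\lambda_0)$, then $|y(\ell)|\le1+|a|_\infty$, so $F/\lambda^2\le C$ at time $\ell$. Since $F\ge0$, we obtain \eqref{eq:action}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:capture}]
For $j\ne n$ let
\[
p_j=\lambda^{-1}\log(w_n/w_j)=(z-\lambda a_n)\cdot(a_n-a_j)+\tfrac12\lambda|a_n-a_j|^2 .
\]
Whenever $w_n\ge1-\eps_0\ge\frac34$, we have $p_j>0$ and $|\mu-a_n|\le D_-/4$, and so $p_j'\ge D_-^2/4$. At such times $w_n$ is strictly increasing. Capture at time $\Lambda$ therefore persists, and
\[
1-w_n\le N\exp\bigl(-\lambda(\lambda-\Lambda)D_-^2/4\bigr),\qquad\lambda\ge\Lambda .
\]
It follows that $\mu\to a_n$ and $y\to a_n$. The integral bound follows from $\tr\Sigma\le D^2(1-w_n)$ and $\lambda\le(\lambda(\lambda-\Lambda))'$. Conversely, $y\to a_n$ implies $w_n\to1$ by \eqref{eq:far}. The seeds with $y\to a_n$ are thus those with $w_n>1-\eps_0$ at some time, and this condition is open.
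\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:slow}]
The points $y_k$ are bounded because $\mu$ is. Pass to a subsequence along which $y_k\to c$ and the weights converge to some $w^*$. Then $w^*$ is supported on $I(c)$ and has mean $c$. So $c$ is critical, and $w^*$ is supported on the face $I_0(c)$.

By \eqref{eq:w}, the weights conditioned on $I_0(c)$ are proportional to $e^{\eta_k\cdot v_n}$ for some $\eta_k\in U_c$. The mean of $v_n$ under them is $\nabla\varphi_c(\eta_k)$, and it tends to $0$. By convexity, $\kappa|\eta_k|\le\varphi_c(\eta_k)\le\varphi_c(0)+\eta_k\cdot\nabla\varphi_c(\eta_k)$. Hence $\eta_k$ is bounded, so $\eta_k\to\eta_c$ and $w^*=w^c$.
\end{proof}

\subsection{Classification of the Trajectories}

\begin{proof}[Proof of Lemma~\ref{l:coord}]
\emph{Step 1: $y$ converges.} In the variable $s=\log\lambda$, the curve $y$ is bounded and $\dd y/\dd s=\mu-y$ is square integrable. Given $s_k\to\infty$, we can choose $\tilde s_k\in[s_k,s_k+1]$ along which $\mu-y\to0$. By the Cauchy--Schwarz inequality, the values of $y$ at $s_k$ and $\tilde s_k$ differ by $o(1)$. Lemma~\ref{l:slow} shows that every limit point of $y$ is critical. The limit set is connected and $\cC$ is finite, so $y\to c$ for some $c\in\cC$.

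\emph{Step 2: $h=z-\lambda c$ converges to a point of $\cK_c$.} By Lemma~\ref{l:energy}, $F/\lambda^2$ decreases to $r^2/2$. For $n\in I(c)$ this gives $\lambda^2r^2\le2F\le|h-\lambda v_n|^2+2\log N$, that is,
\begin{equation}\label{eq:almost}
h\cdot v_n\le\frac{|h|^2+2\log N}{2\lambda}.
\end{equation}
Let $P$ be the cone generated by $\{v_n\}_{n\in I(c)}$. Its polar cone is $\cK_c$. So $h=h_P+h_K$, where $h_P$ and $h_K$ are the projections of $h$ onto $P$ and $\cK_c$; they are orthogonal, and $|h_K|=\dist(h,P)$. By Carath\'eodory's theorem, $h_P=\sum\theta_nv_n$ with $\theta_n\ge0$, where the sum is over a linearly independent subfamily. Then $\sum\theta_n\le C|h_P|$. Since $|h_P|^2=h\cdot h_P$, inequality \eqref{eq:almost} yields
\begin{equation}\label{eq:hP}
|h_P|\le C(|h|^2+1)/\lambda .
\end{equation}

Let $\rho_1\le\rho_0$ be a small constant, and let $\lambda_1\ge1$ be such that $|y-c|\le\rho_1$ on $[\lambda_1,\infty)$. On this interval, \eqref{eq:far} shows that $h'=\sum_nw_nv_n$ lies within $Ce^{-\kappa_0\lambda^2}$ of $P$. Hence $|h_K|\le|h(\lambda_1)|+C$. Also $|h|^2/\lambda\le\rho_1|h|$. For $\rho_1$ small enough, depending only on the data, \eqref{eq:hP} then gives
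\begin{equation}\label{eq:hbd}
|h(\lambda)|\le2|h(\lambda_1)|+C,\qquad\lambda\ge\lambda_1 .
\end{equation}
By \eqref{eq:hP} again, $h_P\to0$, so all limit points of $h$ lie in $\cK_c$. For $\xi\in\cK_c$ we have $(\xi\cdot h)'\le C|\xi|e^{-\kappa_0\lambda^2}$, so the bounded function $\xi\cdot h$ converges. If $\zeta$ and $\tilde\zeta$ are limit points of $h$, taking $\xi=\zeta$ and $\xi=\tilde\zeta$ gives $|\zeta-\tilde\zeta|^2=0$. Thus $h\to\zeta\in\cK_c$.

\emph{Step 3: uniqueness.} Let $z,\tilde z$ have coordinates $(c,\zeta)$ and $(c,\tilde\zeta)$. By Lemma~\ref{l:flow}(a), $|z-\tilde z|$ is nondecreasing, and its limit is $|\zeta-\tilde\zeta|$. This proves uniqueness and the Lipschitz bound. Injectivity holds because a solution is determined by its value at one time.

\emph{Step 4: existence and the remainder.} Fix $c\in\cC$ and $\zeta\in\cK_c$. Faces of polytopes are exposed, so there is a vector $\xi$ with $\xi\cdot v_n=0$ on $I_0(c)$ and $\xi\cdot v_n\le-2$ on $I(c)\setminus I_0(c)$. Put
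\[
\hat z(\lambda)=\lambda c+\zeta+\lambda^{-1}(\eta_c+\xi\log\lambda).
\]
Along $\hat z$, the right side of \eqref{eq:w} equals $e^{\eta_c\cdot v_n}$ for $n\in I_0(c)$, and it is $O(\lambda^{-2})$ for all other $n$. Since $\sum_nw_n^cv_n=0$, we get $\mu(\hat z,\lambda)=c+O(\lambda^{-2})$. The defect of $\hat z$ is therefore $O(\lambda^{-2}\log\lambda)$. Lemma~\ref{l:flow}(b) gives a solution satisfying \eqref{eq:expz}. By Steps 2 and 3, every solution is of this form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:analytic}]
\emph{Step 1: analytic immersion.} Let $\zeta_0$ lie in the relative interior of a face, and let $I=\{n\in I(c):\zeta_0\cdot v_n=0\}\supset I_0(c)$. This relative interior is an open subset of the subspace $V=\{v_n:n\in I\}^\perp$. Put
\[
\mu_I(h,\lambda)=\sum_{n\in I}v_ne^{\lambda h\cdot v_n}\Big/\sum_{n\in I}e^{\lambda h\cdot v_n}.
\]
The point $c$ is critical for the data set $\{a_n\}_{n\in I}$. By Lemma~\ref{l:coord} there is a solution of $h_*'=\mu_I(h_*,\lambda)$ with $h_*\to0$; if $I$ is a singleton, take $h_*=0$. The field $\mu_I$ is invariant under translation by $V+iV$. Substituting $z=\lambda c+\zeta+h_*+u$ in \eqref{eq:z} gives
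\[
u'=G(\lambda)u+Q_1(u,\lambda)+Q_2(u,\zeta,\lambda).
\]
Here $G=D_h\mu_I(h_*,\lambda)$ is real, symmetric and positive semidefinite, and
\[
Q_1=\mu_I(h_*+u,\lambda)-\mu_I(h_*,\lambda)-Gu,\qquad Q_2=\mu(z,\lambda)-c-\mu_I(z-\lambda c,\lambda).
\]

Let $\zeta$ range over a small neighborhood of $\zeta_0$ in $V+iV$. Let $u\in\mathbb C^d$ with $\lambda|u|$ below a small constant, and let $\lambda$ be large. Extend $\mu$ to these arguments by \eqref{eq:w}. The terms of \eqref{eq:w} with $n\in I$ have a sum of modulus at least $\frac12\sum_{n\in I}e^{\lambda h_*\cdot v_n}\ge\frac12$. Every other term has modulus at most $e^{-3\alpha\lambda}$, for some $\alpha>0$ depending on $\zeta_0$. So $Q=Q_1+Q_2$ is holomorphic in $(u,\zeta)$, with $Q_1$ bounded and $Q_2=O(e^{-3\alpha\lambda})$. Since $Q_1$ vanishes to second order at $u=0$, Cauchy's estimates give
\[
|Q(0,\zeta,\lambda)|\le e^{-2\alpha\lambda},\qquad\|D_uQ\|\le C\lambda^2e^{-\alpha\lambda}\quad\text{for }|u|\le e^{-\alpha\lambda}.
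\]

Let $\mathsf U(\lambda,\Lambda)$ be the propagator of $u'=Gu$ from $\Lambda$ to $\lambda\le\Lambda$; its norm is at most one. For large $\lambda_1$, the map
\[
u\mapsto-\int_\lambda^\infty\mathsf U(\lambda,\Lambda)\,Q(u(\Lambda),\zeta,\Lambda)\,\dd\Lambda
\]
is a contraction of the closed unit ball for the norm $\sup_{\lambda\ge\lambda_1}e^{\alpha\lambda}|u(\lambda)|$, uniformly in $\zeta$. Its fixed point $u_\zeta$ is a uniform limit of iterates that are holomorphic in $\zeta$ and real for real $\zeta$, so it has both properties. By the uniqueness in Lemma~\ref{l:coord}, $\Psi_c^\lambda(\zeta)=\lambda c+\zeta+h_*(\lambda)+u_\zeta(\lambda)$ for real $\zeta$. Cauchy's estimates show that the derivative of $u_\zeta(\lambda)$ in $\zeta$ at $\zeta_0$ tends to $0$ as $\lambda\to\infty$. Hence $\Psi_c^\lambda$ is an analytic immersion at $\zeta_0$ for large $\lambda$. The same is true of $\Psi_c=\Phi_{\lambda\to\lambda_0}\circ\Psi_c^\lambda$.

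\emph{Step 2: the inverse is continuous.} Suppose $\Psi_c(\zeta_k)\to\Psi_c(\zeta)$. As $\Psi_c$ is continuous and injective on the closed set $\cK_c$, it suffices to show that $\zeta_k$ is bounded. Let $\rho_1$ be the constant used for \eqref{eq:hbd}. By Lemma~\ref{l:slow} there is $b>0$ such that $|y-\mu|\ge b$ on the annulus $\rho_1/2\le|y-c|\le\rho_1$, for all large $\lambda$. By Lemma~\ref{l:energy}, a solution that crosses this annulus at such times loses at least $\int|y-\mu||y'|\,\dd\lambda\ge b\rho_1/2$ in $F/\lambda^2$.

Choose a large $\lambda_1$ at which the solution with coordinates $(c,\zeta)$ has $|y-c|<\rho_1/2$ and $F/\lambda^2<(r^2+b\rho_1)/2$. For large $k$ the solution with coordinates $(c,\zeta_k)$ satisfies the same inequalities at $\lambda_1$. It has $F/\lambda^2\ge r^2/2$ at all times, so it cannot cross the annulus afterwards. Now \eqref{eq:hbd} bounds $\zeta_k$.
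\end{proof}

\subsection{Contraction Within the Exceptional Set}

\begin{proof}[Proof of Lemma~\ref{l:trap}]
Let $z_0\in E$, so that the solution is never captured. Suppose that at some time $\lambda_1\ge\lambda_*$
\[
|y-\mu|\le\rho_*,\qquad\Theta<\kappa_*\lambda_1^{-2}\log\lambda_1,
\]
where $\kappa_*\le1$. We show that $|\zeta|\le\lambda_1$, provided $\rho_*$ and $\kappa_*$ are small and $\lambda_*$ is large.

\emph{Step 1: the solution is near a midpoint.} Consider a sequence as in Lemma~\ref{l:slow} along which $\Theta\to0$ and $\max_nw_n<1-\eps_0$. The limiting weights $w^c$ are not a point mass, and their covariance has rank at most one. They are supported on a sphere about $c$, and a line meets a sphere in at most two points. So $I_0(c)=\{i,j\}$, $v_j=-v_i$ and $w^c_i=w^c_j=\frac12$. By compactness, for small $\rho_*$ and large $\lambda_*$ there is a critical point $c$ of this type such that
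\[
|y-c|\le\rho_0/4,\qquad w_i,w_j\ge\tfrac13\qquad\text{at time }\lambda_1 .
\]
In the rest of the proof $c$ denotes this point; Step 3 shows that it is the limit of $y$. Write $h=p+qv_i/r$ with $p\perp v_i$, and let $I'=I(c)\setminus\{i,j\}$. By \eqref{eq:w}, $w_i/w_j=e^{2\lambda rq}$. For $n\in I'$ we have $|v_n|=r$, and so at all times
\begin{equation}\label{eq:third}
w_n\le\frac{w_n}{\max(w_i,w_j)}\le e^{\lambda p\cdot v_n}.
\end{equation}

At time $\lambda_1$ we have $e^{2\lambda_1r|q|}\le2$, which gives $e^{\lambda_1p\cdot v_n}\le2w_n/w_i\le6w_n$. Next, $\Theta=\sum_lw_l\dist(a_l,\mathsf L)^2$, where $\mathsf L$ is the line through $\mu$ along a leading eigenvector of $\Sigma$. The points $a_i,a_j,a_n$ are not collinear, so $\Theta\ge\kappa\min(w_i,w_j,w_n)=\kappa w_n$ at time $\lambda_1$. Hence, for a constant $C_1$ depending only on the data,
\[
e^{\lambda_1p(\lambda_1)\cdot v_n}\le C_1\kappa_*\lambda_1^{-2}\log\lambda_1,\qquad n\in I' .
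\]
Define $b$ by $e^{-b\lambda_1}=3C_1\kappa_*\lambda_1^{-2}\log\lambda_1$. Then $p(\lambda_1)\cdot v_n\le-b-1/\lambda_1$ for $n\in I'$. Also $b\lambda_1\ge\log\lambda_1$ if $\lambda_*$ is large.

\emph{Step 2: $p$ barely moves.} Let $[\lambda_1,\lambda_2)$ be the maximal interval on which
\[
|p-p(\lambda_1)|<\frac1{r\lambda_1}\qquad\text{and}\qquad|y-c|<\rho_0 .
\]
On this interval $p\cdot v_n\le-b$ for $n\in I'$, so $w_n\le e^{-b\lambda}$ by \eqref{eq:third}. The indices $i$ and $j$ do not contribute to $p'$. Using \eqref{eq:far} for the indices outside $I(c)$, we obtain
\[
|p-p(\lambda_1)|\le ND\int_{\lambda_1}^\infty\bigl(e^{-b\lambda}+e^{-\kappa_0\lambda^2}\bigr)\dd\lambda
\le\frac{ND}{\lambda_1}\Bigl(3C_1\kappa_*+\frac{e^{-\kappa_0\lambda_1^2}}{2\kappa_0}\Bigr)\le\frac1{2r\lambda_1},
\]
for small $\kappa_*$ and large $\lambda_*$. In the second inequality, the bound $1/b\le\lambda_1/\log\lambda_1$ cancels the logarithm in $e^{-b\lambda_1}$.

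\emph{Step 3: the solution stays near $c$.} If $\lambda_2<\infty$, then Step 2 forces $|h(\lambda_2)|=\rho_0\lambda_2$. Since $|p|\le\rho_0\lambda_1/4+1/(r\lambda_1)$, we get $|q(\lambda_2)|\ge\rho_0\lambda_2/2$. At time $\lambda_2$, one of $w_i,w_j$ is then at most $e^{-r\rho_0\lambda_2^2}$. Every weight with index outside $\{i,j\}$ is at most $\max(1/\lambda_1,e^{-\kappa_0\lambda_1^2})$. For large $\lambda_*$ the solution is captured, which is a contradiction.

So $\lambda_2=\infty$, and $y\to c$ by the choice of $\rho_0$. As $\zeta\in\cK_c\subset v_i^\perp$, we conclude that $|\zeta|=\lim|p|\le\rho_0\lambda_1/4+1/(r\lambda_1)\le\lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Fix a solution with $z_0\in Z$. By \eqref{eq:action}, the times $\lambda\ge\ell$ with $|y-\mu|>\rho_*$ have $\dd\lambda/\lambda$-measure at most $C$. Lemma~\ref{l:trap} therefore gives
\[
\int_{\ell^i}^{\ell^{i+1}}\lambda\Theta\,\dd\lambda\ge\kappa_*(\log\ell)(\log\ell-C).
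\]
Let $s_1\ge\dots\ge s_d\ge1$ be the singular values of the derivative of $\Phi_{\ell^i\to\ell^{i+1}}$ along this solution. Their product is $\exp\int\lambda\tr\Sigma\,\dd\lambda$, and $s_1\le\exp\int\lambda\|\Sigma\|\,\dd\lambda$. Hence
\[
s_2^{d-1}\ge s_2\cdots s_d\ge\exp\int_{\ell^i}^{\ell^{i+1}}\lambda\Theta\,\dd\lambda ,
\]
and $s_2\ge\ell^M$ for large $\ell$. The derivative of the backward map $\Phi_{\ell^{i+1}\to\ell^i}$ at $z(\ell^{i+1})$ thus has norm at most one, and two of its singular values are at most $\eps$.

By Lemma~\ref{l:flow}(a), on the ball of radius $s$ about $z(\ell^{i+1})$ the backward map differs from its linearization by at most $D^3\ell^9s^2\le D^3\eps s$. So the image of $Z$ at time $\ell^i$ lies in a box with $d-2$ sides of length $Cs$ and two sides of length $C\eps s$. This box is covered by $C\eps^{2-d}$ cubes of diameter $\eps s$.
\end{proof}

\subsection{Late Capture}

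\begin{proof}[Proof of Lemma~\ref{l:late}]
\emph{Step 1: a window near a critical point.} Let $\eps\in(0,\rho_0]$. We claim that there is $C_\eps$ such that, if $\Lambda/(1+|z_0|)$ is large enough in terms of $\eps$, then for some $\ell\in[\Lambda/C_\eps,\Lambda/4]$ and $c\in\cC$
\begin{equation}\label{eq:window}
|y-c|+|\mu-c|\le\eps\qquad\text{on }[\ell,2\ell].
\end{equation}
Let $\eps_1\le\eps/40$ be small. By \eqref{eq:action}, one of the intervals $[4^{-k}\Lambda,4^{1-k}\Lambda]$ with $1\le k\le\lceil C/\eps_1^2\rceil$ has $\int|y-\mu|^2\dd\lambda/\lambda\le\eps_1^2$. Call it $[\ell,4\ell]$. On it $\int|y'|\,\dd\lambda\le2\eps_1$, and $|y-\mu|\le2\eps_1$ at some time $\lambda_2\in[2\ell,4\ell]$. If $\eps_1$ is small and $\ell$ is large, Lemma~\ref{l:slow} puts $y(\lambda_2)$ within $\eps/20$ of some $c\in\cC$. Then $|y-c|\le\eps/10$ on $[\ell,4\ell]$.

Put $u=(\mu-c)+(y-c)$. Along the solution, the exponent in \eqref{eq:w} has derivative $\lambda u\cdot v_n-\lambda(|v_n|^2-r^2)$. The second term vanishes on $I(c)$, so \eqref{eq:far} gives
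\[
u'=\lambda\Sigma u+y'+O(\lambda e^{-\kappa_0\lambda^2}).
\]
We have $|u(\lambda_2)|\le2\eps_1+\eps/5$. For large $\ell$, \eqref{eq:back} then gives $|u|\le\eps/2$ on $[\ell,\lambda_2]$. This proves \eqref{eq:window}. The solution is not captured at time $\ell$, so $c\notin\cA$ by \eqref{eq:far}.

Let $w_0$ be half the smallest positive entry of the vectors $w^c$, $c\in\cC$, and write $I_0=I_0(c)$ and $U=U_c$. Given $\theta>0$, Lemma~\ref{l:slow} allows us to choose $\eps$ so that, for large $\ell$,
\begin{equation}\label{eq:weights}
\min_{n\in I_0}w_n\ge w_0,\qquad\sum_{n\notin I_0}w_n\le\theta\qquad\text{on }[\ell,2\ell].
\end{equation}
Fix $B$ with $Ne^{-BD_-^2/2}\le w_0\eps_0/2$. Below, $\theta$ is chosen small in terms of $B$ and the data.

\emph{Step 2: nearby solutions that are captured.} Fix $j\in I_0$. For $\xi\in U^\perp$ with $|\xi|\le2Br$, let $z+\Delta$ be the solution with $\Delta(2\ell)=(Bv_j+\xi)/(2\ell)$. Its weights $\tilde w_n$ at time $2\ell$ are proportional to $w_ne^{(Bv_j+\xi)\cdot v_n}$. Hence
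\[
\frac{\tilde w_n}{\tilde w_j}=\frac{w_n}{w_j}e^{-B|a_n-a_j|^2/2}\quad(n\in I_0),\qquad\qquad
\frac{\tilde w_n}{\tilde w_j}\le\frac{w_n}{w_0}e^{3BrD}\quad(n\notin I_0).
\]
For small $\theta$, every one of these solutions is captured by $a_j$.

\emph{Step 3: one of them starts very close to $z_0$.} By Lemma~\ref{l:flow}(a), $\lambda|\Delta|\le3Br$ on $[\ell,2\ell]$. On the segment from $z$ to $z+\Delta$, the weights therefore differ from those in \eqref{eq:weights} by a factor of at most $e^{3BrD}$. We have $\Delta'=\lambda\bar\Sigma\Delta$, where $\bar\Sigma$ is the average over this segment of
\[
\Sigma=\frac12\sum_{n,l}w_nw_l(a_n-a_l)(a_n-a_l)^\top .
\]
The terms with $n,l\in I_0$ give a symmetric matrix that vanishes on $U^\perp$ and is at least $5\kappa_1$ on $U$, where $\kappa_1>0$ does not depend on $\theta$. For small $\theta$, the other terms have total norm at most $\kappa_1$. Let $\Delta_1$ and $\Delta_2$ be the components of $\Delta$ in $U$ and $U^\perp$. Almost everywhere on $[\ell,2\ell]$,
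\[
|\Delta_1|'\ge\lambda\kappa_1(4|\Delta_1|-|\Delta_2|),\qquad|\Delta_2|'\le\lambda\kappa_1(|\Delta_1|+|\Delta_2|),
\]
and so
\begin{equation}\label{eq:cone}
(|\Delta_1|-|\Delta_2|)'\ge3\lambda\kappa_1(|\Delta_1|-|\Delta_2|).
\end{equation}

If $|\xi|=2Br$, then $|\Delta_2|>|\Delta_1|$ at time $2\ell$. By \eqref{eq:cone} this holds on all of $[\ell,2\ell]$. Thus the maps $\xi\mapsto\Delta_2(\lambda)$, $\lambda\in[\ell,2\ell]$, form a homotopy with no zeros on the boundary of the ball $|\xi|\le2Br$. At $\lambda=2\ell$ the map is $\xi/(2\ell)$. By homotopy invariance of the Brouwer degree, $\Delta_2(\ell)=0$ for some $\xi$ in the ball; this is trivial if $U^\perp=\{0\}$. For that $\xi$, \eqref{eq:cone} gives
\[
|\Delta(\lambda_0)|\le|\Delta(\ell)|\le\frac{Br}{2\ell}\,e^{-9\kappa_1\ell^2/2}\le e^{-\kappa\Lambda^2}.
\]
There are at least two choices of $j\in I_0$. So the closed ball of radius $e^{-\kappa\Lambda^2}$ about $z_0$ meets the basins of two data points. The basins are open and disjoint, and the ball is connected, so it meets $E$.
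\end{proof}

\subsection{Remote Data Points and Folding}

\begin{proof}[Proof of Lemma~\ref{l:add}]
Since $P_{n,\omega}$ is continuous, we may assume that $\Psi$ is the map $\Psi_0^0$ of an admissible set $\cA$ of $n$ points. For $\eps|a|_\infty\le\frac12$, the set $\cA_\eps=\eps\cA\cup\{-\omega\}$ is admissible. Let $\Psi^\eps$ be its map $\Psi_0^0$, and let $\Phi^\eps$ be its flow. All the maps $\Psi^\eps$ are $1$-Lipschitz, so it suffices to show that $\Psi^\eps(\zeta)\to P_{n,\omega}(\Psi(\zeta))$ as $\eps\to0$, for each $\zeta\in H$.

Let $z$ be the solution for $\cA$ with coordinates $(0,\zeta)$. It is bounded on $[0,\infty)$, say by $B$. The curve $\hat z(\lambda)=z(\eps\lambda)$ is a solution for $\eps\cA$. Its defect for $\cA_\eps$ is at most twice the weight of $-\omega$. Comparing that weight with any other one bounds it by $e^{2B\lambda-3\lambda^2/8}$. The solution given by Lemma~\ref{l:flow}(b) has coordinates $(0,\zeta)$. So for every $\Lambda>0$,
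\begin{equation}\label{eq:remote}
\bigl|\Psi^\eps(\zeta)-\Phi^\eps_{\Lambda\to0}(z(\eps\Lambda))\bigr|\le2\int_\Lambda^\infty e^{2B\lambda-3\lambda^2/8}\,\dd\lambda .
\end{equation}

As $\eps\to0$, we have $z(\eps\Lambda)\to\Psi(\zeta)$. The field of $\cA_\eps$ converges locally uniformly, with uniform Lipschitz bounds on $[0,\Lambda]$, to a field that moves only the coordinate $s=z\cdot\omega$. With $\phi$ the standard normal density, the limiting equation is
\[
s'=-\frac{\phi(s+\lambda)}{\phi(s+\lambda)+n\phi(s)} .
\]
It conserves $\mathsf N(s+\lambda)+n\mathsf N(s)$. Its flow from time $\Lambda$ to time $0$ is therefore
\[
s\mapsto\mathsf N^{-1}\Bigl(\frac{\mathsf N(s+\Lambda)+n\mathsf N(s)}{n+1}\Bigr),
\]
which tends to $f_n(s)$ as $\Lambda\to\infty$. Letting $\eps\to0$ and then $\Lambda\to\infty$ in \eqref{eq:remote} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fold}]
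For $k=0$ take $S=S_1=H$. Suppose the claim holds for $k$. Choose an orthonormal basis $u,\bar u$ of $H$ and $\alpha>0$ such that $S$ contains the sector $\{su+t\bar u:|t|<\alpha s\}$. Put $u_\theta=\bar u\cos\theta+e_3\sin\theta$. Apply the three maps $\pi_\omega$ with $\omega=u_{\theta+\pi/2}$, for $\theta=\pi/3,\ 2\pi/3,\ \pi$ in this order.

All three maps fix $su+t\bar u$ when $t\le0$. When $t>0$, they send this point successively to
\[
su+\tfrac t2\,u_{\pi/3},\qquad su+\tfrac t4\,u_{2\pi/3},\qquad su-\tfrac t8\,\bar u .
\]
Their composition thus maps each of the two disjoint sectors $\{-\alpha s/8<t<0\}$ and $\{0<t<\alpha s\}$ linearly and bijectively onto the first of them. Take the first sector as the new $S$. Take the preimages of the two sectors in $S_1,\dots,S_{2^k}$ as the $2^{k+1}$ new cones.
\end{proof}

\end{document}
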